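# Two sharp limits on training with the shadow overlap in two dimensions

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and contribution

The *shadow overlap* of Huang, Preskill and Soleimanifar (HPS) [2] compares a state with a target $|\psi\rangle$ by reading all qubits but one in the $Z$ basis and testing the remaining one. Salah, Cerf and Landman [1] use it as a loss for parametrized circuits. They find no barren plateau at fixed depth when the *Walsh–Hadamard (WHT) degree* $d_\star$ of the target is $\mathcal O(\log n)$, and they identify the trainable targets with those having short-range correlations.

Two extensions would turn this into a general learning method. (i) *From shallow to trainable.* One would like every output of a shallow circuit to be a trainable target, perhaps after raising the *level* $m$, the number of qubits left out of the $Z$ measurement. (ii) *From trainable to shallow.* One would like a target that passes the WHT criterion, and is also easy to certify, to be within reach of a shallow circuit. We determine how badly each extension fails on a two-dimensional grid.

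**Main results.** For the computational-basis shadow overlap and targets with no zero amplitude, **the level needed to avoid barren plateaus for all depth-$D$ targets is $\Theta(D^2)$**, the size of a light cone. Conversely, **a target of constant WHT degree and optimal-order relaxation time can require depth $\Theta(\sqrt n)$**, if its couplings may grow polynomially with $n$.

More precisely, we give:

i) for every large $D$, depth-$D$ targets whose shadow overlaps of level at most $cD^2$ all have variance at most $2^{-cn}$, for any ansatz whose output distribution is invariant under single-qubit rotations;

ii) a shadow overlap of level $144D^2$ with variance $\Omega(1/n)$ for every depth-$D$ target with no zero amplitude, when $D$ is fixed and the ansatz is a fixed-depth circuit of Haar-random gates;

iii) targets with positive amplitudes, $d_\star=\mathcal O(1)$ and relaxation time $\mathcal O(n)$, whose fidelity with every state of depth $D\le c\sqrt n$ is at most $2^{-cn/D^2}$.

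The barren plateaus simulated in [1] occur at level one, for phase states whose interaction range grows with $n$. Yang et al. [4] showed that rotated cluster states can have long-range conditional correlations, and observed numerically that this hinders the training of neural quantum states. We know of no earlier bound on the level needed for training. On the preparation side, coherent Gibbs states can be built efficiently when a gap stays open along a whole path of Hamiltonians [5], and in polylogarithmic depth on a lattice under a uniform constant gap [6]. Our third result shows that, with growing couplings, a constant gap at the target alone gives no such depth bound.

## 2 The shadow overlap loss at level $m$

Qubits lie on a rectangular grid of bounded aspect ratio. A state has *depth* $D$ if $D$ layers of nearest-neighbour two-qubit gates prepare it from $|0\rangle^{\otimes n}$. No target below has a zero amplitude.

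For $K\subseteq[n]$ and an outcome $z$ on the other qubits, let $|\Psi_{K,z}\rangle$ be the normalized state $\langle z|\psi\rangle$ on $K$. A distribution $\nu$ on sets of size at most $m$ defines a shadow overlap of *level* $m$:
$$h_K=\sum_z|z\rangle\langle z|\otimes|\Psi_{K,z}\rangle\langle\Psi_{K,z}|,\qquad L_\nu=\mathbb E_{K\sim\nu}\,h_K,\qquad \mathcal L_\nu(\theta)=\langle\psi_\theta|L_\nu|\psi_\theta\rangle .$$
The distribution may depend on the target. Uniform singletons give the observable $L$ of [1], and the idea of raising the level is from [2]. The degree $d_\star$ is the largest Fourier degree, in $z$, of a Bloch component of some $|\Psi_{k,z}\rangle$. The *relaxation time* $\tau(L_\nu)$ is the inverse of the gap below the top eigenvalue $1$. It governs the cost of certification [2].

We call a random ansatz *scrambled* if the law of its output is invariant under every single-qubit unitary. A *Haar ansatz* of depth $D'$ has $D'$ layers of independent Haar-random two-qubit gates and touches every qubit. It is scrambled. Only second moments matter, so the two-qubit 2-design blocks of [3] behave identically.

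**Lemma 1** (Variance bounds). *Let $O=\sum_Pc_PP$ be the Pauli expansion of an observable, and let $|P|$ denote weight. For a scrambled ansatz,*
$$\mathrm{Var}_\theta\langle O\rangle=\sum_{P\ne\mathbb I}c_P^2\,\mathbb E\langle P\rangle^2,\qquad \mathbb E\langle P\rangle^2\le(2/3)^{|P|}.$$
*For a Haar ansatz of depth $D'$, also $\mathbb E\langle P\rangle^2\ge3^{-2^{D'}|P|}$.*

*Proof.* These are standard twirling arguments. A random Pauli on the output removes the means and the cross terms. Random single-qubit Cliffords make $P$ uniform among the $3^{|P|}$ strings with its support. Their squared expectations sum to at most $2^{|P|}$, since purity is at most one.

For the lower bound, replace the gates by random Cliffords. Then $U^\dagger PU$ is a Pauli string on at most $2^{D'}|P|$ qubits. Given its support, each letter is independently $Z$ with probability $1/3$. ∎

## 3 Pauli decomposition & inverse graphs

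Let $M$ be an invertible $\frac n2\times\frac n2$ matrix over $\mathbb F_2$. With $\mathsf H$ the Hadamard gate, set
$$|\psi_M\rangle=\mathsf H^{\otimes n}\,2^{-n/2}\sum_{x,y}(-1)^{x^TMy}|x,y\rangle,\qquad A=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.$$
The Hadamards invert the adjacency matrix $A$, a case of the local Clifford rule of [7].

**Lemma 2** (Exact decomposition). *The state $|\psi_M\rangle$ is the graph state of $A^{-1}$. In terms of its stabilizers $P_v=\pm X^vZ^{A^{-1}v}$,*
$$h_K=2^{-|K|}\sum_{\mathrm{supp}\,v\subseteq K}P_v. \tag{1}$$
*In particular $\tau(L)=n$.*

*Proof.* Summing over $x$ shows that the amplitude at $(x',y')$ is $2^{-n/2}(-1)^{y'^TM^{-1}x'}$. The right side of (1) is a projector that fixes $|\psi_M\rangle$. It is block diagonal in $z$ with trace one in each block, so it equals $h_K$. Finally, $L$ averages $n$ independent commuting stabilizer projectors, so its eigenvalues are $1-j/n$ for $0\le j\le n$. ∎

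The depth of the target is thus controlled by $M$, and the locality of the loss by $M^{-1}$.

## 4 A local matrix with a heavy inverse

Write $|v|$ for Hamming weight.

**Proposition 1** (Heavy inverse). *There are absolute constants $\eta,c,\ell_0>0$ with the following property. For every even $\ell\ge\ell_0$ there are arbitrarily large $n$ and matrices $M$ such that $|\psi_M\rangle$ has depth $\mathcal O(\ell)$ and*
$$|M^{-1}v|\ge cn,\quad |(M^T)^{-1}v|\ge cn\qquad\text{whenever }0<|v|\le\eta\ell^2 .$$

We let $M^{-1}$ run one random linear recursion up the grid and another one back down. A light output needs many accidental cancellations along a contour, as in a Peierls argument. Since $\ell$ stays fixed as $n$ grows, a union bound cannot exclude the small contours. We use instead the following form of Rosenfeld's counting method [8, 9].

**Lemma 3** (Avoiding bad events). *Let $(\mathsf X_e)$ be finitely many independent discrete random variables. Suppose each bad event $\mathcal B$ is determined by the variables in a nonempty set $\Sigma_{\mathcal B}$, and has probability at most $p_{\mathcal B}$ given any values of the variables outside a set $J_{\mathcal B}$. If, for every $e$,*
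$$\sum_{\mathcal B:\ e\in\Sigma_{\mathcal B}}2^{|J_{\mathcal B}|}p_{\mathcal B}\le\tfrac12, \tag{2}$$
*then with positive probability no bad event occurs.*

*Proof.* Let $g(S)$ be the probability that no event with $\Sigma_{\mathcal B}\subseteq S$ occurs. We show $g(S)\ge g(S\setminus e)/2$ for $e\in S$ by induction on $|S|$. Indeed,
$$g(S\setminus e)-g(S)\le\sum_{\mathcal B:\ e\in\Sigma_{\mathcal B}}p_{\mathcal B}\,g\big((S\setminus e)\setminus J_{\mathcal B}\big)\le\sum_{\mathcal B:\ e\in\Sigma_{\mathcal B}}p_{\mathcal B}2^{|J_{\mathcal B}|}\,g(S\setminus e).$$
Now use (2) and $g(\emptyset)=1$. ∎

**Geometry.** Let $\Lambda=[T]\times[W]$ be an array of *cells* with $T$ rows. Draw an *arrow* $(t,i)\to(t+1,j)$ when $|i-j|\le1$. Call two cells *adjacent* if their rows differ by at most 1 and their columns by at most 2. Connectivity always refers to this adjacency.

For $O\subseteq\Lambda$, let $\mathrm{in}(O)$ and $\mathrm{out}(O)$ count the arrows entering and leaving $O$, and let $p(O)$ be their sum. Let $\Gamma_O$ consist of the endpoints of all adjacent pairs cut by $O$. Adjacent cells are joined by at most three arrows, ignoring direction. Hence $|\Gamma_O|\le\kappa_0\,p(O)$ for an absolute integer $\kappa_0\ge3$. We fix $T=12\kappa_0W$.

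**Lemma 4** (Contours). *There is an absolute constant $\kappa\ge1$ with the following property. Let $R\subseteq\Lambda$ be nonempty and connected. Suppose that either (a) $R$ misses row $T$, or (b) $R$ meets rows $1$ and $T$ and $|R|\le TW/4$. Then there is a nonempty connected set $\Gamma$ such that*

- *every cell of $R$ is within distance $\kappa|\Gamma|$ of $\Gamma$;*
- *at least $|\Gamma|/\kappa$ arrows with both ends in $\Gamma$ lead from $R$ to its complement.*

*Proof.* Call the components of $\Lambda\setminus R$ *holes*. An arrow entering a hole starts in $R$.

We first check that $\Gamma_O$ is connected for a hole $O$. Both $O$ and its complement are connected, so the cut between them is minimal. If $\Gamma_O$ were disconnected, the cut edges in one of its components would meet every triangle of the adjacency graph an even number of times. Triangles generate the cycle space of this graph, so these edges would form a smaller cut, a contradiction.

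Cells outside rows $1$ and $T$ have equal in-degree and out-degree. Therefore, for any $O$,
$$\mathrm{in}(O)-\mathrm{out}(O)=\sum_{s\in O\cap\text{row }T}\deg s-\sum_{s\in O\cap\text{row }1}\deg s, \tag{3}$$
where $\deg s\le3$ counts the arrows at $s$.

*(a)* Let $O$ be the hole containing row $T$, and take $\Gamma=\Gamma_O$. By (3), $\mathrm{in}(O)\ge p(O)/2\ge|\Gamma|/(2\kappa_0)$. If $|\Gamma|\ge W/4$, the distance bound is automatic. Otherwise the bounding box of $\Gamma$ has sides at most $2|\Gamma|<W/2$. The complement of this box is connected, avoids $\Gamma$ and meets row $T$, so it lies in $O$. Thus $R$ lies in the box.

*(b)* The set $R$ meets every row. Choose one of the last $T/2$ rows containing at most $W/2$ cells of $R$. Let $O$ be the union of the holes meeting this row, and let $\Gamma$ be the row together with $\Gamma_O$. Each of these holes cuts a pair in the row, so $\Gamma$ is connected. Moreover $W\le|\Gamma|\le W+\kappa_0p(O)$, and the first inequality gives the distance bound.

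If $O$ misses row 1, then $\mathrm{in}(O)\ge p(O)/2$ by (3). Also, at least $W/2$ columns contain a vertical arrow entering $O$.

If $O$ meets row 1, some hole meets at least $T/2$ rows and cuts a pair in each. Then $p(O)\ge T/(2\kappa_0)=6W$, and (3) gives $\mathrm{in}(O)\ge p(O)/4\ge W$.

In both cases $|\Gamma|\le(2+4\kappa_0)\,\mathrm{in}(O)$. ∎

**Proof of Proposition 1.** Put $q=\ell^2$. Each cell holds two $\ell\times\ell$ registers, one for $x$ and one for $y$, so $n=2qTW$. The width $W$ is arbitrary.

*Step 1: random blocks.* For a small absolute $\delta>0$ and large $\ell$, some $G\in GL(\ell,\mathbb F_2)$ satisfies $|a|+|Ga|\ge\delta\ell$ for all $a\ne0$. Indeed, with $H_2$ the binary entropy, a uniform $G$ fails with probability at most $2^{2H_2(\delta)\ell}/(2^\ell-1)<1$.

Let $E_1,\dots,E_4$ be $I\otimes I$, $I\otimes G$, $G\otimes I$ and $G\otimes G$. Distances multiply under tensor products of codes, so $\sum_i|E_ia|\ge\delta^2q$ for every nonzero $a\in\mathbb F_2^q$. Define
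$$B=\sum_{i=1}^4\big(\Delta_iE_i+E_i^T\Delta_i'\big),$$
with independent uniformly random diagonal matrices $\Delta_i,\Delta_i'$. Then $B^T$ has the same law as $B$. The vector $\Delta_iE_ia$ is uniform on the support of $E_ia$. Hence, with $\alpha=\delta^2/4$,
$$\Pr[Ba=a']\le2^{-\alpha q}\qquad\text{for all }a\ne0\text{ and all }a'. \tag{4}$$

Give each arrow $e$ an independent pair $\mathsf X_e=(B_e,C_e)$ of independent copies of $B$. Set $M=M_1M_2$, where
$$(M_1w)_s=w_s+\sum_{e:\,r\to s}B_ew_r,\qquad (M_2u)_r=u_r+\sum_{e:\,r\to s}C_eu_s. \tag{5}$$
Both factors are triangular with unit diagonal, so $M$ is invertible. Its transpose has the same form, with $(B_e,C_e)$ replaced by $(C_e^T,B_e^T)$.

*Step 2: depth.* Any invertible linear map on a line of $\ell$ bits has a nearest-neighbour CNOT circuit of depth at most $5\ell$ [10]. So $E_i$ and $E_i^T$ act in place on a register in depth $\mathcal O(\ell)$. Every $2\times2$ matrix over $\mathbb F_2$ is a sum of two invertible ones. Pairing neighbouring bits therefore writes each diagonal matrix as a sum of two invertible maps of depth one.

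Consequently each block $M_{sr}$ is a sum of $\mathcal O(1)$ invertible maps $Q$ of depth $\mathcal O(\ell)$. The block vanishes unless $s$ and $r$ are equal or adjacent. To apply the phase $(-1)^{x_s^TQy_r}$, apply $Q$ to $y_r$, apply CZ gates bit by bit between the two registers, and undo $Q$. Routing the registers by swaps takes depth $\mathcal O(\ell)$. All terms fit into $\mathcal O(1)$ parallel rounds, so $|\psi_M\rangle$ has depth $\mathcal O(\ell)$.

*Step 3: bad events.* A cell $s$ is a *forward cancellation* of $w$ if $w_s=0$ although $w_r\ne0$ for some $r\to s$. A cell $r$ is a *backward cancellation* of $u$ if $u_r=0$ although $u_s\ne0$ for some $r\to s$.

Take a connected set $\Gamma$ of $g\ge1$ cells and a subset $F$ with $|F|\ge g/(6\kappa)$. Let $\mathcal N$ be the set of cells within distance $2\kappa g$ of $\Gamma$. For each $v$ supported in $\mathcal N$ with $|v|\le\eta q$, declare two events bad:

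- (I) Some $w$ supported in $\mathcal N$ solves $M_1w=v$ and has a forward cancellation at every cell of $F$.
- (II) Some $u,w$ supported in $\mathcal N$ solve $M_1w=v$ and $M_2u=w$, and $u$ has a backward cancellation at every cell of $F$.

Both events depend only on the arrows touching $\mathcal N$. For (I), let $J$ consist of the arrows ending in $F$. Fix all other variables and compute $w=M_1^{-1}v$ row by row. By (4), each prescribed cancellation has conditional probability at most $2^{-\alpha q}$.

For (II), let $J$ consist of the arrows starting in $F$. Fix also every $B_e$, which determines $w$, and compute $u=M_2^{-1}w$ starting from row $T$. The same bound applies. In both cases $|J|\le3g$, and we may take $p_{\mathcal B}=2^{-\alpha qg/(6\kappa)}$.

For an absolute constant $\kappa_1$, we have $|\mathcal N|\le\kappa_1g^2$, and a given arrow touches $\mathcal N$ for at most $\kappa_1^g$ pairs $(\Gamma,F)$. There are at most $(3\kappa_1g^2/\eta)^{\eta q}$ choices of $v$. Choose $\eta$ so small that this is at most $2^{\alpha qg/(12\kappa)}$ for every $g\ge1$, and that $12H_2(\eta)\le\alpha/2$.

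For each arrow $e:r\to s$ we add a third bad event. The value $(Mu)_r$ depends on at most 11 cells of $u$, including $s$.

- (III) Some $u$ has $u_s\ne0$, has weight at most $\eta q$ on each of these cells, and satisfies $|(Mu)_r|\le\eta q$.

This event depends on $\mathcal O(1)$ arrows near $e$. The value $(Mu)_r$ is $C_eu_s$ plus terms not involving $\mathsf X_e$. With $J=\{e\}$, a union bound gives $p_{\mathcal B}\le2^{(12H_2(\eta)-\alpha)q}\le2^{-\alpha q/2}$.

Include the same three families for $M^T$. The left side of (2) is then at most
$$4\sum_{g\ge1}\big(8\kappa_1\,2^{-\alpha q/(12\kappa)}\big)^g+\mathcal O(2^{-\alpha q/2}).$$
This is below $1/2$ for $\ell\ge\ell_0$, uniformly in $W$. By Lemma 3 we can fix an outcome with no bad event.

*Step 4: every solution is heavy.* Let $0<|v|\le\eta q$, $w=M_1^{-1}v$ and $u=M_2^{-1}w$. Supports now mean sets of cells. The cells in any one equation of (5) are pairwise adjacent. Hence restricting $w$ to a component $R$ of its support gives a solution of $M_1w'=v'$, where $v'$ is a restriction of $v$ lying within distance one of $R$. Likewise, restricting $(u,w)$ to a component of $\mathrm{supp}\,u\cup\mathrm{supp}\,w$ preserves both equations, with such a $v'$.

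Suppose a component of $\mathrm{supp}\,w$ misses row $T$. Every arrow leaving it ends at a forward cancellation of $w'$. A cell lies on at most six arrows, so Lemma 4(a) produces an event (I). Therefore $w$ is nonzero somewhere in row $T$.

Let $R$ be a component of $\mathrm{supp}\,u\cup\mathrm{supp}\,w$ meeting row $T$, with restrictions $u',w'$. Consider an arrow $r\to s$ with $r\notin R$ and $s\in R$. If $u'_s\ne0$, then $r$ is a backward cancellation. Otherwise $w'_s\ne0$, and (5) shows that $s$ is one. So every arrow entering $R$ has a backward cancellation at one end. Apply Lemma 4 with the rows and arrows reversed. Since no event (II) occurs, $R$ meets row 1 and $|R|>TW/4$.

Every cell of $R$ lies in $\mathrm{supp}\,u$ or has an arrow into it. Thus $u$ is nonzero on more than $TW/16$ cells, and at least $TW/32$ of them are outside row 1. Since no event (III) occurs, each of these is within bounded distance of a cell where $u$ has weight above $\eta q$. Hence $|u|=\Omega(qTW)=\Omega(n)$. The argument for $M^T$ is identical. ∎

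## 5 The trainability threshold

**Theorem 1** (Level threshold). *There are absolute constants $c,D_0>0$ such that the following hold for the computational-basis shadow overlap.*

*(a) For every $D\ge D_0$ there are arbitrarily large grids carrying a graph state of depth at most $D$, with $\tau(L)=n$, such that*
$$\mathrm{Var}_\theta[\mathcal L_\nu(\theta)]\le2^{-cn}$$
*for every $\nu$ of level at most $cD^2$ and every scrambled ansatz.*

*(b) Let $D\ge1$, let both sides of the grid be at least $12D$, and let $\nu$ be uniform on the $12D\times12D$ boxes. Every depth-$D$ target with no zero amplitude has $\tau(L_\nu)\le n$. For a Haar ansatz of depth $D'$,*
$$\mathrm{Var}_\theta[\mathcal L_\nu(\theta)]\ge c_{D,D'}/n,$$
*where $c_{D,D'}>0$ depends only on the two depths.*

*Proof.* (a) Use Proposition 1 with $\ell$ a small constant multiple of $D$. By (1), the nonconstant part of $L_\nu$ is a combination of strings $P_v$ with $0<|v|\le\eta\ell^2$. Its coefficients are nonnegative and sum to at most one. Each string has weight at least $|A^{-1}v|=\Omega(n)$. Apply Lemma 1.

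(b) Write $|\psi\rangle=U|0\rangle^{\otimes n}$ and $g_j=UZ_jU^\dagger$. These commuting traceless operators fix $|\psi\rangle$, and $g_j$ is supported within distance $D$ of $j$. If its support lies in $K$, it fixes every $|\Psi_{K,z}\rangle$. Hence
$$h_K\le\prod_{j:\ \mathrm{supp}\,g_j\subseteq K}\frac{\mathbb I+g_j}2 .$$
There are at most $n$ boxes, and every support lies in one of them. This gives $\tau(L_\nu)\le n$.

Put $m=144D^2$. The state $2^{m-n}h_K$ is maximally mixed outside $K$. Its expectation of $g_j$ is $1$ for at least $(10D)^2$ indices, and it is $0$ for all but at most $(14D)^2$ indices. The sum of these expectations is therefore at least $4D^2\ge1$. So
$$2^{-n}\,\mathrm{tr}\Big[L_\nu\sum_jg_j\Big]\ge2^{-m},\qquad 2^{-n}\,\mathrm{tr}\Big[\Big(\sum_jg_j\Big)^2\Big]=n .$$
The operator $\sum_jg_j$ contains only nonidentity Pauli strings of weight at most $9D^2$. By Cauchy–Schwarz, the squared coefficients of $L_\nu$ on such strings sum to at least $4^{-m}/n$. Lemma 1 finishes the proof. ∎

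The targets in (a) have no correlations beyond distance $2D$. Their measurement distribution is uniform, so the conditional mutual informations of [4] vanish too. Thus **short-range correlations in either sense do not imply trainability, at any fixed level**. The conclusion concerns the basis in which the amplitudes are supplied. In the $X$ basis the same targets are local graph states.

*Why two dimensions.* A depth-$D$ Clifford target on a line cannot behave this way beyond level one. An interval of $r=4^D+1$ qubits supports $r-2D$ independent stabilizers. Their $X$ parts are independent when no amplitude vanishes. They span a code of redundancy $2D$, whose parity-check matrix has two equal columns. By the argument for (1), the uniform overlap on pairs then contains a string of weight at most $r$ with coefficient of magnitude $\Omega(n^{-2})$.

## 6 Trainable states that shallow circuits cannot learn

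We now turn to extension (ii). For a distribution $\mu$ on bit strings, define
$$\mathcal E_\mu(f)=\sum_{\{x,x'\}}\frac{\mu(x)\mu(x')}{\mu(x)+\mu(x')}\,|f(x)-f(x')|^2,$$
summed over pairs in its support that differ in one bit. Let $\gamma(\mu)$ be the largest $\gamma$ with $\mathcal E_\mu(f)\ge\gamma\,\mathrm{Var}_\mu f$ for all $f$.

When $\mu=|\psi|^2$, this is the quadratic form of $n(\mathbb I-L)$ on the vector $f\psi$. So $\tau(L)=n/\gamma(\mu)$, as in [2]. Testing $f(x)=x_1$ shows that $\tau(L)\ge n$ always.

We first show that hard local constraints can be softened without losing the gap. The proof uses weights of separated magnitudes, as in reductions between local search problems [11].

**Proposition 2** (Removing hard constraints). *Let $\mu(x)\propto\prod_{j=1}^N\varphi_j(x)$, with $\mu(0)>0$ and factors taking values in $\{0\}\cup[1/16,1]$. Suppose each factor reads $\mathcal O(1)$ bits, and each bit is read by at least one and at most $\mathcal O(1)$ factors. Add $2N$ bits, for a total of $n$. For every $\beta$ above a suitable constant multiple of $n$, there is a target with positive amplitudes and $d_\star=\mathcal O(1)$ such that*
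$$\big\||\psi\rangle-|\sqrt\mu\rangle|0^{2N}\rangle\big\|\le2^{-\beta/2},\qquad \gamma(|\psi|^2)\ge\min\{1,\gamma(\mu)\}-2^{-\beta/2}.$$
*Its log-amplitude is, up to normalization, a sum of terms of size $\mathcal O(\beta N^3)$. Each term involves only bits attached to at most three consecutive factors.*

*Proof.* Let $e_j(x)$ indicate that $\varphi_j(x)=0$, and let $z_j(x)$ count the ones read by $\varphi_j$. Since $\mu(0)>0$, $z_j=0$ implies $e_j=0$.

Attach two bits $a_j,b_j$ to each factor, with the conventions $a_0=b_0=1$ and $a_{N+1}=0$. They implement a reset: $a$ switches the constraints off, $x$ is erased, $b$ confirms the erasure, and both then retract. Define
$$\begin{aligned}
V_3&=\textstyle\sum_j\big[(1-a_j)e_j+b_jz_j\big],\\
V_2&=\textstyle\sum_j\big[j\,a_j(1-a_{j-1})+(N+1-j)\,b_j(1-b_{j-1})\big],\\
V_1&=\textstyle\sum_j\big[a_j+b_j+2(N+1-j)\,a_j(1-b_j)(1-a_{j+1}+b_{j-1})\big],\\
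V_0&=\textstyle\sum_ja_jz_j .
\end{aligned}$$
Let $\lambda=\mathcal O(N)$ be an integer exceeding the change of every $V_i$ under one bit flip, and put $V=\sum_i\lambda^iV_i$. A flip lowers $V$ if it lowers some $V_i$ and raises none of higher index. Also, $V=0$ exactly when $a=b=0$ and $\mu(x)>0$.

We claim that *every string with $V>0$ has a flip that lowers $V$*. Raising a bit of $a$ or lowering a bit of $b$ never increases $V_3$. If $V_3>0$, one such flip decreases it.

If $V_3=0<V_2$, take a nonzero term of $V_2$. Raising $a_{j-1}$ removes $j$ and adds at most $j-1$. Lowering $b_j$ removes $N+1-j$ and adds at most $N-j$.

If $V_3=V_2=0$, then $a=1^s0^{N-s}$ and $b=1^t0^{N-t}$ with $(s,t)\ne(0,0)$. Here $V_1=s+t$ for $s\le t$, and $V_1=4N+2-s-t$ for $s>t$. Each flip below keeps $V_3=V_2=0$.

| Case | Flip | First term lowered |
|---|---|---|
| $1\le s\le t$ | lower $a_s$ (here $b_s=1$, so $z_s=e_s=0$) | $V_1$ |
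| $0=s<t$ | lower $b_t$ | $V_1$ |
| $t<s<N$ | raise $a_{s+1}$ | $V_1$ |
| $t<s=N$, $x\ne0$ | lower any nonzero bit of $x$ | $V_0$ |
| $t<s=N$, $x=0$ | raise $b_{t+1}$ | $V_1$ |

This proves the claim. Now set
$$\psi(x,a,b)\propto2^{-\beta V(x,a,b)}\prod_j\sqrt{\varphi_j(x)+e_j(x)} .$$
Each single-qubit conditional state depends on $\mathcal O(1)$ bits, so $d_\star=\mathcal O(1)$. The strings with $V>0$ have total probability at most $2^n16^N4^{-\beta}$, by comparison with the zero string. This gives the distance bound.

The operator $\mathcal H=n(\mathbb I-L)$ is a sum of rank-one projectors, one for each edge of the hypercube. If $V$ differs across an edge, its projector is within $\mathcal O(2^{-\beta})$ of the projector onto the endpoint with larger $V$. Make this replacement on all such edges, obtaining $\mathcal H_\infty$. Edges in one direction are disjoint, so $\|\mathcal H-\mathcal H_\infty\|=\mathcal O(n2^{-\beta})$.

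The operator $\mathcal H_\infty$ is block diagonal with respect to $V$. On $V>0$ it is at least $\mathbb I$, by the claim. On $V=0$ its quadratic form is $\mathcal E_\mu$. Its second eigenvalue is therefore at least $\min\{1,\gamma(\mu)\}$, and Weyl's inequality completes the proof. ∎

It remains to encode the toric code [12] so that single-bit flips mix it at a constant rate.

**Theorem 2** (Trainable, certifiable and deep). *There is an absolute $c>0$ and, on arbitrarily large grids, an explicit target with positive amplitudes. Its log-amplitude is a sum of finite-range terms of polynomial size, and it has the following properties.*

*(a) $d_\star=\mathcal O(1)$ and $\tau(L)=\mathcal O(n)$. For a Haar ansatz of fixed depth, $\mathrm{Var}_\theta\langle L\rangle=\Omega(1/n)$.*

*(b) For $1\le D\le c\sqrt n$, every depth-$D$ state has fidelity at most $2^{-cn/D^2}$ with the target.*

*(c) Some state of depth $\mathcal O(\sqrt n)$ is within distance $2^{-n}$ of the target.*

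*Proof. Construction.* Take a square grid graph with $N$ vertices. Each edge carries three bits, its *copies*. Each vertex $v$ numbers the copies on its incident edges $i_v(k)=0,1,2,\dots$, using at most 12 numbers. It also stores a *pointer* $p_v\in\{0,\dots,15\}$ in a cyclic four-bit Gray code starting at $0000$.

Draw independent uniform $\omega_v\in\mathbb Z_{64}$, and write $\omega_v=32y_v+2p_v+t_v$ with bits $y_v,t_v$. Give copy $k$ of edge $e$ the value
$$x_k=\sum_{v\in e}\big(y_v+[\,i_v(k)<p_v+t_v\,]\big)\bmod2 ,$$
where brackets denote indicators. Let $\Phi(\omega)$ be the string of copies and pointers, and let $\mu$ be its law. Note that $\Phi(0)=0$.

Call a copy *free* if an endpoint points to it. Every edge has a copy that is not free. Put
$$\xi_k=x_k+\sum_{v\in e}[\,i_v(k)<p_v\,]\bmod2,$$
and let $\xi_e$ be this value for the first non-free copy of $e$. Non-free copies satisfy $\xi_k=\sum_{v\in e}y_v$. Given the pointers and $y$, the free copies are independent uniform bits.

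The support of $\mu$ is therefore described by two local rules: the non-free copies of an edge have equal $\xi_k$, and $\xi_e$ sums to zero around each plaquette. On this support, $\mu\propto2^{-\#\text{free copies}}$. Assigning to each vertex its north and east edges and its north-east plaquette gives factors as in Proposition 2.

*Gap.* Increasing one $\omega_v$ by one changes at most one bit of $\Phi(\omega)$. If $t_v=0$, it flips the copy pointed to, if any. If $t_v=1$, it only advances the pointer. This includes the step from 15 to 0, where the change of $y_v$ compensates for the indicators. Each bit can be flipped in this way by at most two vertices.

The Poincaré inequality for a product of 64-cycles now gives, with an absolute constant $C$,
$$\mathrm{Var}_\mu f\le C\sum_v\mathbb E\,|f(\Phi(\omega+1_v))-f(\Phi(\omega))|^2\le4C\sum_{\{x,x'\}}\min\{\mu(x),\mu(x')\}\,|f(x)-f(x')|^2\le8C\,\mathcal E_\mu(f).$$
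Thus $\gamma(\mu)=\Omega(1)$.

*(a)* Order the vertices along a snake and apply Proposition 2. Place the qubits of each vertex in a square of constant size, filling spare positions with $|+\rangle$, which preserves a constant gap. Let $n$ now count all qubits, and choose $\beta=\Theta(n)$ large enough. The target is then within $2^{-n}$ of $|\chi\rangle=|\sqrt\mu\rangle|0^{2N}\rangle|+\cdots+\rangle$. It has finite-range interactions, $d_\star=\mathcal O(1)$ and $\tau(L)=\mathcal O(n)$.

The coefficient of $X_k$ in $L$ is $\frac1{2n}\mathbb E_z\langle\Psi_{k,z}|X|\Psi_{k,z}\rangle$, with $z$ uniform. Every term of this average is nonnegative. If copy $k$ is free at $\omega=0$, the term equals 1 whenever $\mathcal O(1)$ specified bits vanish. There are $\Omega(n)$ such copies, each with coefficient $\Omega(1/n)$. Lemma 1 gives the variance bound.

*(b)* We adapt Bravyi's braiding argument, in the quantitative form of Li, Lee and Yoshida [13]. Take a lattice square of side $r$, a large constant multiple of $D$. Its boundary consists of two paths between opposite corners. Let $\mathsf Z$ and $\mathsf Z'$ be the diagonal operators $(-1)^{\sum\xi_e}$ along these paths. Let $\mathsf X$ flip all three copies of each edge leaving the box of radius $r/2$ around one of the two corners.

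The operators $\mathsf X$ and $\mathsf Z\mathsf Z'$ commute and fix $|\chi\rangle$, while $\mathsf X$ anticommutes with $\mathsf Z$. Let $\Pi$ be the joint $+1$ projector of $\mathsf X$ and $\mathsf Z\mathsf Z'$. Given a depth-$D$ circuit $U$, put $\epsilon=\|(\mathbb I-\Pi)U|0\rangle\|$ and write $\tilde O=U^\dagger OU$. With $|\zeta\rangle=\tilde{\mathsf Z}|0\rangle$,
$$\|(\tilde{\mathsf X}-\mathbb I)|0\rangle\|\le2\epsilon,\qquad\||\zeta\rangle-\tilde{\mathsf Z}'|0\rangle\|\le2\epsilon .$$

By the choice of $r$, no qubit lies in the supports of all three of $\tilde{\mathsf X},\tilde{\mathsf Z},\tilde{\mathsf Z}'$. The support of $\tilde{\mathsf X}$ thus splits into a part where $|\zeta\rangle$ is all zeros and a part where $\tilde{\mathsf Z}'|0\rangle$ is all zeros. Let $\Pi_0$ project this support onto zeros. Then $\|(\mathbb I-\Pi_0)|\zeta\rangle\|\le2\epsilon$ and $\|(\tilde{\mathsf X}-\mathbb I)\Pi_0\|\le2\epsilon$, so
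$$\|(\tilde{\mathsf X}-\mathbb I)|\zeta\rangle\|\le6\epsilon .$$
Anticommutation gives $\|(\tilde{\mathsf X}+\mathbb I)|\zeta\rangle\|\le2\epsilon$. Hence $2\le8\epsilon$, and $\Pi$ has expectation at most $15/16$ in $U|0\rangle$.

The grid contains $\Omega(n/D^2)$ such tests with disjoint backward light cones. Their product fixes $|\chi\rangle$, and their expectations in $U|0\rangle$ multiply. So $|\langle\chi|U|0\rangle|^2\le(15/16)^{\Omega(n/D^2)}$, and the distance bound $2^{-n}$ gives (b).

*(c)* Use one qubit for each $\xi_e$. Put the horizontal edges and the first column of vertical edges in $|+\rangle$. Compute the other vertical edges from the plaquette rule, column by column, in depth $\mathcal O(\sqrt n)$. Prepare the pointers in uniform superposition. Finally, controlled on the two pointers of each edge, encode $\xi_e$ into its non-free copies and put its free copies in $|+\rangle$. This takes constant additional depth and yields $|\chi\rangle$. ∎

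Hence **the WHT criterion and optimal-order certification together do not make a target learnable at fixed depth**. The example is not translation invariant and its couplings grow with $n$. We make no claim about uniformly bounded couplings.
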